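# Dimensionality Reduction: when only the neighborhoods are Euclidean

Claude

*Autonomous unpublished manuscript*

## Abstract

Local embeddings are designed for data in which only the short distances can be trusted. Bartal, Recht and Schulman proved a local Johnson-Lindenstrauss lemma and presented it as a discrete analog of Nash's embedding theorem. Their input, however, is a subset of Euclidean space, whereas Nash's input looks Euclidean only near each point.

We ask what can be achieved under a purely local hypothesis. Suppose that the $k$-nearest-neighbor set of each point of a finite metric space embeds in Hilbert space with distortion $\alpha$, by maps that need not agree with one another. We show that the best distortion a single non-expansive map can achieve on the distances to these neighbors is, in the worst case, $(\log k)^{\theta+o(1)}$, where $\theta\in[\frac12,1)$ is the solution of

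$$\Gamma(\tfrac12+\theta)\,\Gamma(1-\theta)=\sqrt{\pi}\,\alpha^2 .$$

For $\alpha=1$ the answer is $\Theta(\sqrt{\log k})$.

The same exponent governs dimension reduction. In dimension $O(\epsilon^{-2}\log k)$ we obtain distortion $(1+\epsilon)\alpha$ inside a core whose radius is an $\epsilon/(\log k)^{\theta+o(1)}$ fraction of the radius of the neighborhood. The exponent cannot be improved in any dimension.

As an application we determine exactly the worst-case Euclidean distortion of snowflakes of trees.

## 1 Introduction

The Johnson-Lindenstrauss lemma [15] preserves all distances among $n$ Euclidean points in dimension $O(\epsilon^{-2}\log n)$. Bartal, Recht and Schulman [6] showed that $n$ can be replaced by a local parameter $k$, if one is content with the distances that are short compared with the radius $\Delta_k$ of the $k$-point neighborhood. They gave two motivations: long distances in data are often unreliable, and Nash's theorem [22] preserves the local structure of a manifold in a dimension that does not depend on its size.

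Both motivations suggest a weaker hypothesis than the one in [6]. If long distances are unreliable, there is no reason for them to be Euclidean, and a Riemannian manifold does not come with an ambient space. What is available in either case is a collection of Euclidean charts, each accurate up to some factor $\alpha$. In this paper we determine the cost of assembling such charts into one embedding.

One might expect $\alpha$ to enter this cost as a constant factor. It enters the exponent: the cost is a power of $\log k$ that varies continuously with $\alpha$.

### 1.1 Locally Euclidean Metrics

Abraham, Bartal and Neiman [1, 2] showed that every finite metric has a non-expansive Euclidean embedding that contracts the distances from each point to its $k$ nearest neighbors by at most $O(\log k)$. For Euclidean inputs, [6] obtains distortion $1+\epsilon$ in dimension $O(\epsilon^{-2}\log k)$ inside a core of radius $\Omega(\epsilon^{3/2}\Delta_k/\log k)$. Schechtman and Shraibman [23] showed that near-isometry on entire neighborhoods is impossible in a dimension independent of $n$. See [14] for recent work on versions in which a graph prescribes the pairs to be preserved. As far as we know, nothing better than the general $O(\log k)$ bound was available for metrics with Euclidean neighborhoods.

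A different local hypothesis is studied in [3, 10]. There *every* $k$-point subset is assumed to embed well, and the goal is to preserve all distances, so the resulting bounds depend on $n$.

Our main result replaces $\log k$, in the distortion of [1, 2] and in the core radius of [6], by $(\log k)^{\theta(\alpha)+o(1)}$, and shows that this exponent is optimal. It satisfies

$$\theta(1+\delta)=\tfrac12+\tfrac{\delta}{\ln 2}+O(\delta^2),\qquad \theta(2)\approx0.88,\qquad \theta(\alpha)=1-\frac{1+o(1)}{2\alpha^2}\quad(\alpha\to\infty).$$

For $\alpha=1$ the core has radius $\Omega(\epsilon\Delta_k/\sqrt{\log k})$. This is larger than the core in [6], in the same dimension and under a weaker hypothesis. For $\alpha>1$ we do not know whether the $o(1)$ can be removed.

The factor $\log k$ in [1, 2, 6] comes from padded probabilistic partitions. We use partitions of unity instead, a familiar way of gluing embeddings in coarse geometry [11]. By duality, the obstacle to a smooth partition of unity is a reversible random walk that takes short steps and yet crosses a neighborhood in $O(\log k)$ of them. Our main technical result is that a reversible walk in a locally Euclidean space travels at most $t^{\theta(\alpha)+o(1)}$ step lengths in time $t$, until it reaches the scale of the charts.

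Several of our tools have earlier sources. Ball [5] bounded the speed of reversible walks in Hilbert space, and Austin, Naor and Peres [4] used speed as an obstruction to embeddings. Comparing a walk with a forked copy of itself underlies Bourgain's lower bound for trees [9] and the Markov convexity of Lee, Naor and Peres [17]. Our sharp constant comes from a truncated form of the fractional Hardy inequality of Bogdan and Dyda [8]. The use of entropy increments to compare the laws of walks with nearby starting points follows [7]. Within each chart we use the Nash device of [6].

### 1.2 Snowflakes of Trees

The extremal spaces are expanders of large girth with distances raised to a power $\tau$. Their neighborhoods are snowflakes of trees. These are Euclidean for $\tau\le\frac12$, have bounded distortion for each $\tau<1$ (see [13]), and have unbounded distortion for $\tau=1$ [9]. We show that for $\frac12\le\tau<1$ the worst-case distortion is exactly

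$$\big(\Gamma(\tfrac12+\tau)\,\Gamma(1-\tau)/\sqrt\pi\big)^{1/2}.$$

### 1.3 Structure of the Paper

Section 2 fixes notation. Section 3 proves the embedding theorem (Theorem 1): we bound the speed of walks in Section 3.1, construct partitions of unity in Section 3.2, and define the embedding in Section 3.3. Section 4 gives the matching lower bound (Theorem 2), and Section 5 treats snowflakes of trees (Theorem 3). The Hardy-type inequality and a Local Lemma argument appear in the appendices.

## 2 Preliminaries

Let $(X,d)$ be a finite metric space and $2\le k\le|X|$. We write $\log$ for $\log_2$, and $B(x,r)$ for the *open* ball. Let $\Delta_k(x)$ be the least $r$ such that at least $k$ points lie at distance at most $r$ from $x$. This function is positive and 1-Lipschitz. The *neighborhood* $N_k(x)=B(x,\Delta_k(x))$ has fewer than $k$ points.

Distinct points are *mutual neighbors* if each lies in the neighborhood of the other. Since $\Delta_k$ is 1-Lipschitz, distinct points that are not mutual neighbors satisfy

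$$d(x,y)\ge\tfrac12\max\{\Delta_k(x),\Delta_k(y)\}.\tag{1}$$

**Definition 1 (Locally Euclidean Metric).** An *$\alpha$-chart* of $S\subseteq X$ is a map $\phi:S\to\ell_2$ with $d(x,y)\le\|\phi(x)-\phi(y)\|\le\alpha\, d(x,y)$ for all $x,y\in S$. The space $X$ is *$(k,\alpha)$-Euclidean* if every $N_k(x)$ has an $\alpha$-chart.

**Definition 2 (Local Distortion).** A non-expansive map $f:X\to\ell_2$ has *$k$-local distortion* at most $L$ if $\|f(x)-f(y)\|\ge d(x,y)/L$ whenever $y\in N_k(x)$. Let $L(k,\alpha)$ be the supremum, over all $(k,\alpha)$-Euclidean spaces, of the least achievable $k$-local distortion.

For $\frac12\le\tau<1$ put

$$A(\tau)=\Gamma(\tfrac12+\tau)\,\Gamma(1-\tau)/\sqrt\pi .$$

Since $\Gamma'/\Gamma$ is increasing, $A$ increases strictly from $A(\frac12)=1$ to $\infty$. For $\alpha\ge1$ we define $\theta(\alpha)$ by $A(\theta(\alpha))=\alpha^2$.

Let $g_\tau(r)=r^{\tau-1/2}$ for $r>0$, and $g_\tau(r)=0$ for $r\le0$. The Gamma function enters only through the identity

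$$\int_{\mathbb R}\big(g_\tau(r+1)-g_\tau(r)\big)^2dr=\frac{\Gamma(\tau+\frac12)^2}{\Gamma(2\tau+1)\sin\pi\tau}=2A(\tau)\int_0^{1/2}g_\tau(r)^2\,dr .\tag{2}$$

The first equality is the classical normalization of fractional Brownian motion ([20]; see [21, Theorem 1.3.1]). The second follows from the duplication and reflection formulas.

We use three more standard facts.

- Kirszbraun's theorem [16]: a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.
- The Lovász Local Lemma [12]: suppose each of finitely many events has probability at most $p$ and is mutually independent of all but at most $m$ of the others. If $ep(m+1)\le1$, then with positive probability none occurs.
- Normalizing two vectors of norm at least $\frac12$ at most doubles their distance, because projection onto the ball of radius $\frac12$ is non-expansive.

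## 3 Local Dimension Reduction from Charts

Throughout this section we fix $\alpha\ge1$ and an exponent $\gamma$ such that

$$\theta(\alpha)<\gamma\le1,\qquad\text{or}\qquad \alpha=1\ \text{ and }\ \gamma=\tfrac12 .$$

Constants $c,C$ are positive and depend only on $\alpha$ and $\gamma$.

**Theorem 1.** *Let $X$ be $(k,\alpha)$-Euclidean, let $0<\epsilon\le1$, and put $\Delta_k^*(x)=c\,\epsilon\,\Delta_k(x)/(\log k)^\gamma$. There is an embedding $\Phi:X\to\mathbb R^D$, where $D=O(\epsilon^{-2}\log k)$, with the following properties.*

*a. For all $x,y\in X$: $\ \|\Phi(x)-\Phi(y)\|\le d(x,y)$.*

*b. For all mutual neighbors $x,y$, and in particular whenever $d(x,y)<\frac12\Delta_k(x)$:*

$$\|\Phi(x)-\Phi(y)\|\ge\frac{\min\{d(x,y),\,\Delta_k^*(x)\}}{(1+\epsilon)\,\alpha}.$$

*If the dimension is unrestricted, (b) can be made to hold for all pairs. In particular $L(k,\alpha)\le C(\log k)^\gamma$.*

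Most of the work takes place at a single scale. Call a finite metric space a *unit-scale space* if every open ball of radius 1 has at most $k$ points and has an $\alpha$-chart. This property passes to subspaces.

### 3.1 The Speed of Reversible Walks

A *walk* is a stationary reversible Markov chain $W_0,W_1,\dots$ on the space. Put $Q(t)=\mathbb E\,d(W_0,W_t)^2$. By the triangle inequality $\sqrt Q$ is subadditive, so $Q(t)\le t^2Q(1)$.

Reversibility gives two descriptions of the pair $(W_0,W_{2t})$: as the ends of one path of length $2t$, and as the ends of two independent paths of length $t$ from a common point. A chart cannot distinguish these by more than a factor $\alpha$. The next lemma, proved in Appendix A, converts this constraint into a growth rate.

**Lemma 3.** *Let $\frac12<\tau<1$ and $\alpha^2<A(\tau)$. Let $u:\mathbb Z\to[0,\infty)$ vanish for $j\le0$, and put*

$$V(t)=\sum_{j\in\mathbb Z}\big(u(j+t)-u(j)\big)^2,\qquad U(t)=\sum_{j=1}^tu(j)^2 .$$

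*If $V(1)\le\alpha^2$ and $V(2t)\le2\alpha^2U(t)$ for all integers $t\ge1$, then $U(t)\le C_1t^{2\tau}$ for all $t\ge1$, where $C_1$ depends only on $\alpha$ and $\tau$.*

We first apply it to walks whose steps are too short to leave a chart quickly.

**Lemma 4.** *There are integers $K\ge2$ and $H\ge1$, depending only on $\alpha$ and $\gamma$, such that every walk on a unit-scale space whose steps are all shorter than $1/H$ satisfies $Q(K)\le K^{2\gamma}Q(1)$.*

*Proof.* Consider any $H$ and any such walk, and fix an $\alpha$-chart $\phi_z$ of each ball $B(z,1)$. Until time $H$ the walk stays in $B(W_0,1)$, so we may define $Y_n=\phi_{W_0}(W_n)$ for $0\le n\le H$.

Let $\mathcal F_i$ be generated by $W_0,\dots,W_i$. For a random vector $Z$ write $\|Z\|_2^2=\mathbb E\|Z\|^2$, and for $i\ge1$ put $\Pi_iZ=\mathbb E[Z|\mathcal F_i]-\mathbb E[Z|\mathcal F_{i-1}]$. The $\Pi_i$ are mutually orthogonal projections. Define

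$$u_n(j)=\|\Pi_{n-j+1}Y_n\|_2\quad(j\le n),\qquad u_n(j)=0\quad(j>n).$$

Since $Y_n$ is $\mathcal F_n$-measurable, $u_n(j)=0$ for $j\le0$. For $t\ge1$ and $0\le n\le H-t$, orthogonality gives

$$\sum_{j\in\mathbb Z}\big(u_{n+t}(j+t)-u_n(j)\big)^2\le\sum_{i\ge1}\|\Pi_i(Y_{n+t}-Y_n)\|_2^2\le\alpha^2Q(t).\tag{3}$$

The term $j=0$ shows that $u_n(t)^2\le\alpha^2Q(t)$ for all $n\le H$ and $t\ge1$.

Next let $t\le n\le H$. Let $W'$ agree with $W$ until time $n-t$ and then continue independently, and put $Y'_n=\phi_{W_0}(W'_n)$. By reversibility $(W_n,W_n')$ has the law of $(W_0,W_{2t})$. Hence

$$Q(2t)\le\|Y_n-Y_n'\|_2^2=2\,\big\|Y_n-\mathbb E[Y_n|\mathcal F_{n-t}]\big\|_2^2=2\sum_{j=1}^tu_n(j)^2 .\tag{4}$$

If $\alpha=1$, taking $H=n=t=1$ gives $Q(2)\le2u_1(1)^2\le2Q(1)$, and the lemma holds with $K=2$.

If $\alpha>1$, choose $\tau$ with $\theta(\alpha)<\tau<\gamma$, and then an even $K$ with $2C_1(K/2)^{2\tau}<K^{2\gamma}$. Suppose that for every $H$ some walk violates the conclusion. For that walk, divide $Q$ by $Q(1)>0$ and each $u_n$ by $\sqrt{Q(1)}$. Call the normalized function $Q^H$, and set

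$$u^H(j)=\Big(\frac1H\sum_{n=0}^Hu_n(j)^2\Big)^{1/2}.$$

We have $Q^H(t)\le t^2$ and $u_n(j)\le\alpha|j|$. So along a subsequence $Q^H$ and $u^H$ converge pointwise to limits $Q^\infty$ and $u$. Define $U,V$ from $u$ as in Lemma 3.

Averaging (4) over $n$ and passing to the limit gives $Q^\infty(2t)\le2U(t)$. Now restrict (3) to $|j|\le J$, sum over $0\le n\le H-t$, divide by $H$, and apply for each $j$ the triangle inequality for the Euclidean norm in the index $n$. Omitting $t$ values of $n$ changes each of the mean squares involved by $O_{\alpha,J,t}(1/H)$. Letting $H\to\infty$ and then $J\to\infty$, we get $V(t)\le\alpha^2Q^\infty(t)$.

Thus $V(1)\le\alpha^2$ and $V(2t)\le2\alpha^2U(t)$. Lemma 3 yields $Q^\infty(K)\le2U(K/2)<K^{2\gamma}$. This contradicts $Q^H(K)>K^{2\gamma}$ for all $H$. □

Iterating Lemma 4 produces long steps, which we handle by truncating the metric. Put $b=\min\{\frac1{10},\frac1{2H}\}$ and $Q_b(t)=\mathbb E\min\{d(W_0,W_t),b\}^2$.

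**Lemma 5 (Speed).** *Every walk on a unit-scale space satisfies $Q_b(t)\le Ct^{2\gamma}Q_b(1)$ for all $t$.*

*Proof.* Replace every transition of length greater than $b$ by staying in place. The resulting chain is reversible with the same stationary distribution, and Lemma 4 applies to it. Couple it with $W$ so that the two agree until the first long step of $W$. By stationarity, such a step occurs by time $K$ with probability at most $K\Pr[\ell>b]$, where $\ell=d(W_0,W_1)$. Since $2\gamma\ge1$,

$$Q_b(K)\le K^{2\gamma}\,\mathbb E\big[\ell^2\mathbf 1_{\ell\le b}\big]+Kb^2\Pr[\ell>b]\le K^{2\gamma}Q_b(1).$$

Applying this to the walk observed at multiples of $K^i$ gives $Q_b(K^i)\le K^{2\gamma i}Q_b(1)$ by induction. Finally $\sqrt{Q_b}$ is subadditive, so expanding $t$ in base $K$ gives $\sqrt{Q_b(t)}\le4Kt^\gamma\sqrt{Q_b(1)}$. □

### 3.2 Smooth Partitions of Unity

A *partition of unity of radius $R$* assigns to each $x\in X$ a nonnegative Euclidean unit vector $\psi(x)\in\mathbb R^X$, with $\psi_z(x)=0$ whenever $d(x,z)\ge R$. Thus it is the squares of the coordinates that sum to 1.

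We enforce the support condition by cutoffs. For $v\in\mathbb R^X$, let $\chi_x^Rv$ be obtained by multiplying the coordinate $v_z$ by $\min\{1,\max\{0,(R-d(x,z))/b\}\}$. This linear contraction fixes the coordinates with $d(x,z)\le R-b$ and annihilates those with $d(x,z)\ge R$. It satisfies

$$\|\chi_x^Rv-\chi_y^Rv'\|\le\|v-v'\|+\|v'\|\,d(x,y)/b .\tag{5}$$

**Analysis Overview.** We first obtain a partition of unity that changes little over distances of order $(\log k)^{-\gamma}$. We then make it Lipschitz at all smaller distances, and finally allow the radius to vary with $\Delta_k$.

**Lemma 6.** *For every $\eta\in(0,1)$ there is $c_\eta\in(0,1]$, depending only on $\alpha,\gamma,\eta$, such that every unit-scale space has a partition of unity $\psi$ of radius $2b$ with*

$$\|\psi(x)-\psi(y)\|\le\eta\qquad\text{whenever}\qquad d(x,y)\le s:=c_\eta(\log k)^{-\gamma}.$$

*Proof.* In the variables $\psi_z(x)^2$, the partitions of unity of radius $2b$ form a compact convex set. The quantity $\|\psi(x)-\psi(y)\|^2=2-2\sum_z\psi_z(x)\psi_z(y)$ is continuous and convex in these variables. By the minimax theorem it therefore suffices to find, for each probability distribution $w$ on pairs at distance at most $s$, a partition with $\mathbb E_w\|\psi(x)-\psi(y)\|^2\le\eta^2$.

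We may assume $w$ is symmetric. Let $\pi$ be its marginal. On the support of $\pi$ consider the walk with transition matrix $P(x,y)=\frac12\mathbf 1_{x=y}+\frac12w(x,y)/\pi(x)$. We must make $\mathbb E\|\psi(W_0)-\psi(W_1)\|^2$ at most $\eta^2/2$.

Put $\nu=1/(16k)$, and for $p\in[0,1]$ define

$$h(p)=\sqrt{p+\nu}-\sqrt\nu,\qquad \zeta(p)=\int_0^p\ln(1+r/\nu)\,dr .$$

Then $0\le\sqrt p-h(p)\le\sqrt\nu$ and $0\le\zeta(p)\le p\ln(1+16k)$. With $a=p+\nu$ and $a'=p'+\nu$,

$$\zeta(p)-\zeta(p')-\zeta'(p')(p-p')=a\ln\frac a{a'}-a+a'\ \ge\ \big(\sqrt a-\sqrt{a'}\big)^2=\big(h(p)-h(p')\big)^2,\tag{6}$$

where the inequality uses $\ln r\le r-1$ at $r=\sqrt{a'/a}$.

Let $h_t(x)\in\mathbb R^X$ have coordinates $h(P^t(x,z))$, so that $\|h_t(x)\|\le1$. Let

$$Z_t=\sum_{x,z}\pi(x)\,\zeta(P^t(x,z))\ \in\ [0,\ln(1+16k)].$$

Apply (6) with $p=P^t(y,z)$ and $p'=P^{t+1}(x,z)$, multiply by $\pi(x)P(x,y)$, and sum over $x,y,z$. The linear terms cancel, leaving

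$$\mathbb E\|h_t(W_1)-h_{t+1}(W_0)\|^2\le Z_t-Z_{t+1}.$$

Given an integer $T\ge1$, fix $0\le t<T$ for which this is at most $\xi=\ln(1+16k)/T$. Since $P(x,x)\ge\frac12$, we also have $\mathbb E\|h_t(W_0)-h_{t+1}(W_0)\|^2\le2\xi$. Therefore

$$\mathbb E\|h_t(W_0)-h_t(W_1)\|^2\le6\xi .$$

Call a point $x$ in the support of $\pi$ *good* if $\Pr[d(W_0,W_t)\le b\mid W_0=x]\ge\frac9{16}$. At most $k$ points lie within distance $b$ of $x$, so for good $x$

$$\|\chi_x^{2b}h_t(x)\|\ge\tfrac34-\sqrt{k\nu}=\tfrac12 .$$

By Markov's inequality and Lemma 5, the remaining points have $\pi$-measure at most $\frac{16}7Q_b(t)/b^2\le CT^{2\gamma}s^2$.

Let $\psi(x)$ be the normalization of $\chi_x^{2b}h_t(x)$ if $x$ is good, and the basis vector $e_x$ for every other $x\in X$. By (5),

$$\mathbb E\|\psi(W_0)-\psi(W_1)\|^2\le C\Big(\frac{\log k}T+T^{2\gamma}s^2\Big).$$

Take $T$ to be a sufficiently large multiple of $\lceil\eta^{-2}\log k\rceil$, and then take $c_\eta$ sufficiently small. □

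**Lemma 7.** *Every unit-scale space has a partition of unity of radius $3b$ with Lipschitz constant at most $C(\log k)^\gamma$.*

*Proof.* Let $\psi^0$ and $s$ come from Lemma 6 with $\eta=1/(24\alpha)$. Let $N$ be a maximal set of points with pairwise distances at least $\eta s$. On $N$ the map $\psi^0$ is $(2/s)$-Lipschitz: it changes by at most $\eta$ over distances in $[\eta s,s]$, and by at most 2 over larger ones.

Apply Kirszbraun's theorem in the chart of $B(z,1)$. This gives a $(2\alpha/s)$-Lipschitz map $\Psi^z:B(z,1)\to\mathbb R^X$ that agrees with $\psi^0$ on $N\cap B(z,1)$. Comparing with a nearest point of $N$ gives

$$\|\Psi^z(x)-\psi^0(x)\|\le2\alpha\eta+\eta\le\tfrac18\qquad\text{for }x\in B(z,\tfrac12).\tag{7}$$

Among all partitions of unity of radius $3b$, let $\psi$ have the least Lipschitz constant $\Lambda_0$. It exists because $X$ is finite. We use it to glue the extensions:

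$$v(x)=\sum_z\psi_z(x)^2\,\Psi^z(x).$$

By (7), $\|v(x)-\psi^0(x)\|\le\frac18$. If $d(x,y)\le b$, every $z$ that contributes at $x$ or at $y$ lies within distance $4b<\frac12$ of both. Summing over these $z$,

$$v(x)-v(y)=\sum_z\psi_z(x)^2\big(\Psi^z(x)-\Psi^z(y)\big)+\sum_z\big(\psi_z(x)^2-\psi_z(y)^2\big)\big(\Psi^z(y)-\psi^0(y)\big).$$

By Cauchy-Schwarz, $\sum_z|\psi_z(x)^2-\psi_z(y)^2|\le2\Lambda_0d(x,y)$. So for these pairs

$$\|v(x)-v(y)\|\le(2\alpha/s+\Lambda_0/4)\,d(x,y).$$

The cutoff $\chi_x^{3b}$ fixes $\psi^0(x)$, so $\|\chi_x^{3b}v(x)\|\ge\frac78$. Normalize $\chi_x^{3b}v(x)$ and take absolute values of the coordinates. The result is a partition of unity of radius $3b$. By (5), its Lipschitz constant is at most $4\alpha/s+\Lambda_0/2+4/b$; for $d(x,y)>b$ this bound is trivial. Minimality of $\Lambda_0$ now gives $\Lambda_0\le8\alpha/s+8/b$. □

**Lemma 8.** *Let $X$ be $(k,\alpha)$-Euclidean. There are a finite set $I$, nonnegative unit vectors $\psi(x)\in\mathbb R^I$, and a number $8\le\Lambda\le C(\log k)^\gamma$ such that, with $S_i=\{x:\psi_i(x)>0\}$:*

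1. *$\operatorname{diam}(S_i)\le\frac12\Delta_k(x)$ for every $x\in S_i$.*
2. *$\|\psi(x)-\psi(y)\|\le\Lambda\,d(x,y)/\Delta_k(x)$ for all $x,y\in X$.*

*Proof.* For $j\in\mathbb Z$ let $X_j=\{x:2^j\le\Delta_k(x)\le2^{j+4}\}$. With the metric $d/2^j$ this is a unit-scale space. Let $\psi^j$ be its partition of unity from Lemma 7.

Put $\omega_j(x)=\cos\big(\frac\pi2(\log\Delta_k(x)-j-2)\big)$ when $|\log\Delta_k(x)-j-2|\le1$, and $\omega_j(x)=0$ otherwise. The vector $\omega(x)$ has norm 1, and it is $\frac\pi2$-Lipschitz as a function of $\log\Delta_k(x)$. Define

$$\psi_{(j,z)}(x)=\omega_j(x)\,\psi^j_z(x),$$

interpreted as zero when $\omega_j(x)=0$.

Property 1 holds because $\operatorname{diam}(S_{(j,z)})\le6b\,2^j\le3b\,\Delta_k(x)$. Property 2 is trivial if $d(x,y)>\frac12\Delta_k(x)$. Otherwise $\Delta_k(y)/\Delta_k(x)\in[\frac12,\frac32]$, so both points lie in $X_j$ for every $j$ with $\omega_j(x)\ne0$ or $\omega_j(y)\ne0$. Taking the maximum over these $j$,

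$$\|\psi(x)-\psi(y)\|\le\|\omega(x)-\omega(y)\|+\max_j\|\psi^j(x)-\psi^j(y)\|\le C(\log k)^\gamma\,\frac{d(x,y)}{\Delta_k(x)}.\qquad\square$$

### 3.3 The Embedding

Take $\psi$ and $\Lambda$ from Lemma 8 and discard the empty sets $S_i$. Put

$$\delta=\epsilon/10,\qquad r(x)=\sqrt\delta\,\Delta_k(x)/\Lambda,\qquad r_i=\min_{x\in S_i}r(x).$$

By property 1, $r(x)/2\le r_i\le r(x)$ for $x\in S_i$, and $S_i$ lies in a neighborhood. Dividing a chart of that neighborhood by $\alpha$ gives a Euclidean metric $\rho_i$ on $S_i$ with $d/\alpha\le\rho_i\le d$.

The Gaussian kernel is positive definite [24]. Hence there is a map $\Theta_i$ from $S_i$ to a finite-dimensional Euclidean space with

$$\|\Theta_i(x)\|=r_i,\qquad\|\Theta_i(x)-\Theta_i(y)\|^2=2r_i^2\big(1-e^{-\rho_i(x,y)^2/(2r_i^2)}\big).$$

This is the randomized Nash device of [6], viewed as a vector in $L_2$ of its probability space. Define

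$$F(x)=\bigoplus_{i\in I}\psi_i(x)\,\Theta_i(x),$$

where the $i$th block is zero for $x\notin S_i$. Then $\|F(x)\|\le r(x)$, and

$$\|F(x)-F(y)\|^2=\sum_i\Big[r_i^2\big(\psi_i(x)-\psi_i(y)\big)^2+\psi_i(x)\psi_i(y)\,\|\Theta_i(x)-\Theta_i(y)\|^2\Big].\tag{8}$$

**Upper bound.** The first terms in (8) sum to at most $\max\{r(x),r(y)\}^2\|\psi(x)-\psi(y)\|^2$. By property 2, applied at the point with the larger $\Delta_k$, this is at most $\delta\,d(x,y)^2$. The second terms sum to at most $d(x,y)^2$.

**Lower bound.** Let $\ell=\min\{d(x,y)/\alpha,\ \sqrt\delta\,r(x)\}$ and $\lambda=(1-\delta)\ell^2$. Consider an index $i$ with $x\in S_i$, so that $\ell^2\le4\delta r_i^2$. If also $y\in S_i$, then

$$\|\Theta_i(x)-\Theta_i(y)\|^2\ge\ell^2\big(1-\ell^2/(4r_i^2)\big)\ge\lambda .$$

Write $a=\psi_i(x)$ and $\psi_i(y)=a+t$. Whether or not $y\in S_i$, the $i$th summand in (8) is at least

$$r_i^2t^2+a(a+t)\lambda\ \ge\ a^2\lambda\big(1-\lambda/(4r_i^2)\big)\ \ge\ a^2(1-\delta)^2\ell^2 .$$

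These values of $a^2$ sum to 1. We conclude that for all $x,y\in X$,

$$(1-\delta)\min\Big\{\frac{d(x,y)}\alpha,\ \frac{\delta\,\Delta_k(x)}\Lambda\Big\}\le\|F(x)-F(y)\|\le\sqrt{1+\delta}\;d(x,y).\tag{9}$$

The map $F/\sqrt{1+\delta}$ proves Theorem 1 in unrestricted dimension. Each block of $F$ is supported in a single neighborhood, so the Local Lemma reduces the dimension to $O(\epsilon^{-2}\log k)$. The details are in Appendix B.

## 4 Optimality of the Exponent

**Theorem 2.** *For every $\alpha\ge1$ and $k\ge8$ there is a $(k,\alpha)$-Euclidean space $X$, on which $\Delta_k$ is a constant $\Delta=\Theta((\log k)^{\theta(\alpha)})$, with the following property. For every non-expansive $f:X\to\ell_2$ and every $1<r\le\Delta$ there are $x,y\in X$ with*

$$r/2\le d(x,y)<r\qquad\text{and}\qquad\|f(x)-f(y)\|\le3 .$$

Thus the $k$-local distortion of $X$ is at least $\Delta/6$. Moreover, a core on which the distortion is at most $L$ has radius at most $6L=O(L\Delta_k/(\log k)^{\theta(\alpha)})$. Together with Theorem 1 this gives, for fixed $\alpha$ and $k\to\infty$,

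$$L(k,\alpha)=(\log k)^{\theta(\alpha)+o(1)},\qquad L(k,1)=\Theta\big(\sqrt{\log k}\big).$$

These examples are not subsets of Euclidean space, and Theorem 2 makes no claim about such subsets.

The charts come from the next lemma. Its embedding is a continuous form of the weighted-ray embeddings of [9, 13]. What we need is its exact constant.

**Lemma 9.** *If $d_T$ is the metric of a finite tree with positive edge lengths and $\frac12\le\tau<1$, then $(T,d_T^\tau)$ has a $\sqrt{A(\tau)}$-chart.*

*Proof.* Regard the edges as intervals and attach an infinite ray to some vertex. Write $g=g_\tau$. For a vertex $x$, let $f_x(z)=g(d_T(x,z))$ if $z$ lies on the path from $x$ to infinity, and $f_x(z)=0$ otherwise.

Suppose the paths from $x$ and $y$ merge after lengths $p$ and $q$, so that $\ell=d_T(x,y)=p+q$. In $L_2$ of the length measure,

$$\|f_x-f_y\|^2=\int_0^pg^2+\int_0^qg^2+\int_0^\infty\big(g(r+p)-g(r+q)\big)^2dr .$$

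Since $g$ is nondecreasing, the first two terms add up to at least $2\int_0^{\ell/2}g^2$ and at most $\int_0^\ell g^2$. The third is at most $\int_0^\infty(g(r+\ell)-g(r))^2dr$. By homogeneity,

$$\ell^{2\tau}\cdot2\int_0^{1/2}g^2\ \le\ \|f_x-f_y\|^2\ \le\ \ell^{2\tau}\int_{\mathbb R}\big(g(r+1)-g(r)\big)^2dr .$$

By (2) the ratio of the two bounds is $A(\tau)$. So for a fixed vertex $x_0$, a multiple of $x\mapsto f_x-f_{x_0}$ is the required chart. □

*Proof of Theorem 2.* Let $\tau=\theta(\alpha)$. Let $R\ge2$ be the least integer such that the closed ball of radius $R$ in the 6-regular tree has at least $k$ vertices. Then $R=\Theta(\log k)$.

By [19] there are connected 6-regular graphs of arbitrarily large girth whose second largest adjacency eigenvalue is at most $2\sqrt5$. Take such a graph $G$ with girth greater than $4R$, and let $X$ be its vertex set with the metric $d_G^\tau$. Closed balls of radius $R$ in $G$ are isometric to balls in the tree. Hence $\Delta_k\equiv R^\tau$, and $X$ is $(k,\alpha)$-Euclidean by Lemma 9.

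The rest is the expander argument of [18]. The normalized spectral gap exceeds $\frac14$, and edges have length 1. So a non-expansive $f$ with mean $\bar f$ satisfies $\mathbb E\|f(x)-\bar f\|^2\le2$ for uniform $x$.

Choose the integer $1\le\ell<R$ with $\ell^\tau<r\le(\ell+1)^\tau$. Then $\ell^\tau\ge r/2$. Let $(x,y)$ be a uniformly random pair at graph distance $\ell$. All spheres of radius $\ell$ have the same size, so both $x$ and $y$ are uniform. Therefore $\mathbb E\|f(x)-f(y)\|^2\le8$, and some such pair has $\|f(x)-f(y)\|\le3$. □

## 5 The Distortion of Tree Snowflakes

**Theorem 3.** *For $\frac12\le\tau<1$, the supremum over finite trees $T$ of the least distortion with which $(T,d_T^\tau)$ embeds in Hilbert space equals $\sqrt{A(\tau)}$.*

*Proof.* Lemma 9 gives the upper bound. Suppose every $(T,d_T^\tau)$ had an $\alpha$-chart for some fixed $1\le\alpha<\sqrt{A(\tau)}$. Then the spaces $(G,d_G^\tau)$ of Section 4 would be $(k,\alpha)$-Euclidean. Choose $\gamma$ with $\theta(\alpha)<\gamma<\tau$. By Theorem 1 their $k$-local distortion would be $O((\log k)^\gamma)$. The proof of Theorem 2 shows that it is $\Omega((\log k)^\tau)$, a contradiction for large $k$. □

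## A Growth Rate Analysis

In this section we prove Lemma 3. Constants depend only on $\alpha$ and $\tau$. Write $A=A(\tau)$, $g=g_\tau$ and $\beta=\tau-\frac12\in(0,\frac12)$.

**Passing to real arguments.** Let $f(r)=u(\lceil r\rceil)$, and extend $U,V$ to real $t\ge0$ by

$$U(t)=\int_0^tf^2,\qquad V(t)=\int_{\mathbb R}\big(f(r+t)-f(r)\big)^2dr .$$

The function $\sqrt V$ is subadditive, and $V(t)=tV(1)$ for $t\le1$. Rounding $t$ down to an even integer gives $\sqrt{V(t)}\le\alpha\sqrt{2U(t/2)}+2\alpha$. Since $\alpha^2<A$, it follows that

$$V(t)\le2A\,U(t/2)+C\qquad\text{for all }t\ge0.\tag{10}$$

Put $\kappa(r)=\min\{r^{-\beta},r^{-2}\}$. Hardy's classical inequality $\sum_{j\ge1}u(j)^2/j^2\le4V(1)$ gives

$$\int_0^\infty f(r)^2\kappa(r)\,dr\le C.\tag{11}$$

**A lower bound that is linear in $f^2$.** For $r,t>0$, the arithmetic-geometric mean inequality gives

$$\big(f(r+t)-f(r)\big)^2\ge f(r+t)^2\Big(1-\frac{g(r)}{g(r+t)}\Big)+f(r)^2\Big(1-\frac{g(r+t)}{g(r)}\Big).$$

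For $-t<r\le0$ the left side equals the first term on the right. Integrating over $-t<r<N$,

$$\int_{-t}^N\big(f(r+t)-f(r)\big)^2dr\ge\int_0^Nf(r)^2q(r/t)\,dr+\int_N^{N+t}f(r)^2\Big(1-\frac{g(r-t)}{g(r)}\Big)dr,\tag{12}$$

where

$$q(\rho)=2-\frac{g(\rho+1)+g(\rho-1)}{g(\rho)} .$$

We have $|q|\le C\kappa$, using Taylor's formula for large $\rho$. The last integral in (12) is nonnegative, so letting $N\to\infty$ gives

$$V(t)\ge\int_0^\infty f(r)^2q(r/t)\,dr .\tag{13}$$

With $g$ in place of $f$ and $t=1$, (12) is an equality, and its last integral is $O(N^{2\beta-1})\to0$. Therefore (2) gives

$$\int_0^\infty g^2q=2A\int_0^{1/2}g^2 .\tag{14}$$

**One sign change.** Let $m=q-2A\,\mathbf 1_{(0,1/2)}$. Then $|m|\le C\kappa$, and (10), (13) and (14) become

$$\int_0^\infty f(r)^2m(r/t)\,dr\le C\quad(t>0),\qquad\qquad\int_0^\infty\rho^{2\tau-1}m(\rho)\,d\rho=0 .\tag{15}$$

The sign of $m$ is as follows.

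- On $(0,\frac12)$ we have $q\le1$, so $m\le-1$.
- On $[\frac12,1]$ we have $m=2-(1+1/\rho)^\beta\ge2-\sqrt3>0$.
- On $(1,\infty)$ we have $m>0$, by concavity of $\rho^\beta$.

It follows that

$$M(x):=\int_x^\infty\rho^{2\tau-1}m(\rho)\,d\rho=-\int_0^x\rho^{2\tau-1}m(\rho)\,d\rho$$

is nonnegative for all $x>0$, and that $M(x)\ge x^{2\tau}/2$ for $x\le\frac12$. Using the first expression for $x\ge1$ and the second for $x\le1$, we also get $x^{-2\tau}M(x)\le C\kappa(x)$.

**Integrating over scales.** For $T\ge1$ put

$$I(T)=\int_0^\infty f(r)^2\,r^{-2\tau}M(r/T)\,dr .$$

By (11), $I(1)\le C$. The substitution $\rho=r/t$ gives

$$\int_1^Tm(r/t)\,t^{-1-2\tau}dt=r^{-2\tau}\big(M(r/T)-M(r)\big).$$

Multiply the first relation in (15) by $t^{-1-2\tau}$ and integrate over $1\le t\le T$. Fubini's theorem applies by (11), and we obtain $I(T)-I(1)\le C$, uniformly in $T$. Finally, the lower bounds on $M$ give

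$$\frac{U(T/2)}{2T^{2\tau}}\le I(T)\le C .$$

Taking $T=2t$ proves Lemma 3. □

## B Reducing the Dimension

Here we complete the proof of Theorem 1, using the Local Lemma in the manner of [6]. Let $G$ be a matrix with $D$ rows and independent $\mathcal N(0,1/D)$ entries, acting on the space in which $F$ takes its values. By the standard $\chi^2$ estimate, for any fixed vector $v$ the inequalities

$$(1-\delta)\|v\|\le\|Gv\|\le(1+\delta)\|v\|$$

fail with probability at most $2e^{-D\delta^2/8}$. We introduce one bad event for their failure at $v=F(x)$ for each point $x$, and one for $v=F(x)-F(y)$ for each pair of mutual neighbors. Every point takes part in at most $k$ events.

The vector $GF(x)$ depends only on the columns of $G$ in the blocks $i$ with $x\in S_i$, and each such $S_i$ is contained in $N_k(x)$. So the event for a pair $x,y$ shares columns only with events involving a point of $N_k(x)\cup N_k(y)$. There are at most $2k^2$ of these, and the same bound holds for the event of a single point. For a suitable $D=O(\delta^{-2}\log k)$, the Local Lemma provides a matrix $G$ for which no bad event occurs.

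For mutual neighbors, $GF$ then satisfies (9) up to the factors $1\pm\delta$. For any other pair of distinct points, (1) and $\Lambda\ge8$ give

$$\|GF(x)-GF(y)\|\le2r(x)+2r(y)\le\frac{4\max\{\Delta_k(x),\Delta_k(y)\}}\Lambda\le d(x,y).$$

Hence $\Phi=GF/(1+\delta)^{3/2}$ is non-expansive. Since $\delta=\epsilon/10$, we have $(1+\delta)^{3/2}/(1-\delta)^2\le1+\epsilon$. Property (b) now follows from (9) and $\Lambda\le C(\log k)^\gamma$. □
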